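# Smoothed one-dimensional $l_1$-clustering with many centers: all local minima are nearly global for Laplace mixture densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabo, Scitovski and Vazler proposed a weighted median iteration for the smoothed one-dimensional $l_1$-clustering problem and left open when its output is globally optimal. We study this question in the large-sample limit, with the smoothing parameter $\epsilon$ fixed. The data density $f$ is a mixture of Laplace densities of scale $\epsilon$ with locations in a compact interval $I$ of length at least $\epsilon$, possibly conditioned on $I$. Every positive $C^2$ density on $I$ has this form for small $\epsilon$. Put $\Lambda=\epsilon^{-2}\int_I dx/f$. For $k\ge C\Lambda$ centers, we prove that every local minimizer, and every stationary point with distinct centers, is within $C\epsilon(\Lambda/k)^2$ of the minimal value. This bound is sharp in both $k$ and $\Lambda$. If $f$ is piecewise analytic, the iteration converges to a point of this accuracy from every start with distinct centers. If $f$ has exactly $k$ equally weighted components with small enough consecutive gaps, it converges to the true centers. Least Squares smoothing behaves differently: for every density on $I$ with variance above $\epsilon/2$, it has local minima whose error does not tend to zero with growing $k$.

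**Key words:** clustering, weighted median, EM algorithm, Laplace mixture, global convergence

**MSC2010:** 62H30, 90C26, 65K05

## 1 Introduction

Let $\mathcal A=\{a_1,\dots,a_m\}\subset\mathbb R$. Following the smoothing framework of Teboulle [13], Sabo, Scitovski and Vazler [11] look for centers $\theta=(c_1,\dots,c_k)$ minimizing

$$\Phi_\epsilon(\theta)=-\epsilon\sum_{i=1}^m\ln\sum_{j=1}^k e^{-|c_j-a_i|/\epsilon}.$$

Their method repeatedly replaces each $c_j$ by a weighted median of the data, with weights

$$w_j(x)=\frac{e^{-|c_j-x|/\epsilon}}{\sum_s e^{-|c_s-x|/\epsilon}}. \tag{1}$$

They study convergence to stationary points and observe that a start with all centers equal is useless. They ask how one can tell whether the point reached is a global minimizer. Their experiments also suggest that good starts are more common for this Least Absolute Deviations (LAD) method than for its Least Squares (LS) analogue.

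The unsmoothed problem on the line can be solved by dynamic programming [6], but in $\Phi_\epsilon$ all centers interact. The method is the EM algorithm for a Laplace mixture whose weights are fixed at $1/k$. For two equally weighted components, global convergence in the large-sample limit is known in the Gaussian case [5, 14] and in the Laplace case [2]. For three or more equally weighted Gaussians, local optima can be arbitrarily bad [7]. Global results for many components have been obtained by letting the weights vary. Examples are the gradient flow of [15], over-parameterized EM for separated Gaussians [16], and the recent work [17] on univariate Gaussians with free weights. With fixed weights, mass can pass from one group of data to another only if a center travels between them.

We show that the LAD method overcomes this difficulty without any modification. For the densities described in the abstract, the excess of a local minimum over the global one is $O(\epsilon\Lambda^2/k^2)$ once $k\ge C\Lambda$ (Theorem 1). For piecewise analytic densities the iteration attains this accuracy from every start with distinct centers (Theorem 3). For closely spaced, equally weighted components it recovers the centers exactly (Theorems 2 and 3). The density may have any number of modes, and no minimal separation is required. We know of no earlier guarantee of this kind for a fixed-weight iteration with more than two centers.

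Several ingredients are classical. The function $D$ below and the dual bound used in Theorem 1 come from Blahut [3] and Lindsay [8]. The role of $f-\epsilon^2f''$ for absolute error goes back to rate-distortion theory [12]. Sign-change arguments for mixtures with free weights appear in [9], and the instability of duplicated components is also studied in [17]. The new step is Proposition 1, a differential inequality for $D$. It uses only the equations for the centers, since no equations for the weights are available.

Section 2 describes the problem for a density. Section 3 analyzes its stationary points. Section 4 proves convergence of the iterative process and returns to finite data sets. Section 5 shows that the bound is sharp and compares LAD with LS.

## 2 One-dimensional $l_1$-clustering of a density

Let $L_\epsilon(x)=e^{-|x|/\epsilon}/(2\epsilon)$.

**Definition 1.** A probability density $f$ is *admissible on* $I=[\alpha,\beta]$ if

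$$f=\mathbf 1_J\cdot(L_\epsilon*\mu),$$

where $\mu$ is a finite nonnegative measure on $I$, and either $J=\mathbb R$ or $J=(\alpha,\beta)$. We put

$$\Lambda=\frac1{\epsilon^2}\int_I\frac{dx}{f(x)}.$$

When $J$ is bounded, values at $\alpha$ and $\beta$ mean limits from inside.

**Remark 1.** Let $f$ be a positive $C^2$ density on $I$. For small $\epsilon$ we have $\epsilon|f'|\le f$ and $\epsilon^2f''\le f$ on $I$. Extend $f$ continuously to a function $\hat f$ with tails proportional to $e^{x/\epsilon}$ on the left and $e^{-x/\epsilon}$ on the right. Then $\mu=\hat f-\epsilon^2\hat f''$ is a nonnegative measure on $I$, and $\hat f=L_\epsilon*\mu$. Thus $f$ is admissible.

For a probability measure $\nu$ on $\mathbb R$ define

$$\Psi(\nu)=-\epsilon\int f(x)\ln\Big(\int e^{-|c-x|/\epsilon}d\nu(c)\Big)dx,\qquad \Psi^\star=\inf_\nu\Psi(\nu).$$

Write $\Psi(\theta)=\Psi(\nu_\theta)$, where $\nu_\theta=\frac1k\sum_j\delta_{c_j}$. The number $\Psi^\star$ is a lower bound for every number of centers and every choice of weights. Let $F$ be the distribution function of $f$, and $F_m$ that of $\mathcal A$. The function integrated against $f$ is 1-Lipschitz, so for all $k$ and $\theta$,

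$$\Big|\tfrac1m\Phi_\epsilon(\theta)+\epsilon\ln k-\Psi(\theta)\Big|\le\int|F_m-F|. \tag{2}$$

The large-sample form of the method of [11] is

$$c_j^{(t+1)}=\text{the median of the measure } w_j(x)f(x)\,dx, \tag{3}$$

with the weights (1) evaluated at $\theta^{(t)}$. The function $\Psi$ is $C^1$ on $\mathbb R^k$, and $\partial_j\Psi=\int\operatorname{sign}(c_j-x)w_jf\,dx$. Its stationary points are therefore the fixed points of (3), and they lie in $J^k$.

**Definition 2.** A stationary point is *stable* if

$$\int w_jf\le 2\epsilon\,w_j(c_j)f(c_j)$$

for every center $c_j$ that coincides with another center.

In particular, every stationary point with distinct centers is stable in this sense.

### 2.1 Properties of the functional $\Psi$

Until Section 5, $f$ is admissible. In all proofs concerning $\Psi$ we rescale to $\epsilon=1$, write $L=L_1$, and order the centers so that $c_1\le\dots\le c_k$. Unless stated otherwise, $C$ denotes an absolute constant that may change between occurrences. Statements about one side of a point have mirror images, which we use freely.

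For given $\theta$ put

$$g=L*\nu_\theta,\qquad h=f/g,\qquad D=L*h,\qquad v=D'.$$

The functions $h,D,v$ are bounded. We have $|g'|\le g$, and $|f'|\le f$ on $J$. Since $L-L''=\delta_0$,

$$v'=D-h\ \text{ on }J,\qquad v-v''=dh\ \text{ as measures on }\mathbb R. \tag{4}$$

From $w_j(x)f(x)=L(x-c_j)h(x)/k$ we obtain

$$\partial_j\Psi=-\frac{v(c_j)}k,\qquad \int w_jf=\frac{D(c_j)}k,\qquad \frac1k\sum_jD(c_j)=1. \tag{5}$$

Thus $\theta$ is stable exactly when $v$ vanishes at all centers and $v'\le0$ at all multiple centers.

On $J$ define $W=f'g-fg'=g^2h'$. The equations $f-f''=\mu$ and $g-g''=\nu_\theta$ give

$$dW=f\,d\nu_\theta-g\,d\mu. \tag{6}$$

A *gap* is a component of $\mathbb R\setminus\{c_1,\dots,c_k\}$.

**Lemma 1.**

(i) *On every gap, $h$ is nondecreasing up to some point $x^*$ and nonincreasing after it. On the part of the gap in $J$, the function $W$ is nonincreasing, and $h$ is a concave function of $\tau=\int dx/g^2$.*

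(ii) *On $(-\infty,\alpha)$, the function $h$ is nondecreasing and $D\le D(\alpha)+\max\{0,-v(\alpha)\}$. If $\theta$ is stationary and $c<\alpha$ is a center, then $v(\alpha)<0$ and*
$$e^{x-\alpha}v(\alpha)\le v(x)\le0\qquad(c\le x\le\alpha).$$

(iii) *Every local minimizer of $\Psi$ on $\mathbb R^k$ is stable.*

*Proof.* (i) This follows from (6) and $dh/d\tau=W$. If $J$ is bounded, $h$ also jumps up from zero at $\alpha$ and down to zero at $\beta$, which respects the stated pattern.

(ii) To the left of $\alpha$, either $h=0$ or $W=f(g-g')\ge0$. In the second case $W>0$ as soon as a center lies to the left. By (4),

$$(e^{-x}v)'=e^{-x}\int_{-\infty}^xe^{t-x}\big(h(t)-h(x)\big)dt\le0\qquad(x<\alpha).$$

If $J=\mathbb R$, the inequality is strict to the right of a center. The assertions follow by integration.

(iii) Replace two centers at $c$ by $c\pm t$. The relative change of $g$ is $O(t)$ on $[c-t,c+t]$ and $O(t^2)$ elsewhere. Hence $\Psi$ changes by

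$$-\tfrac1k\big(D(c+t)+D(c-t)-2D(c)\big)+O(t^3)=-\tfrac1kv'(c)t^2+o(t^2).$$

At a local minimizer this forces $v'(c)\le0$. □

## 3 Stationary points of the functional $\Psi$

### 3.1 A differential inequality

We use the following maximum principle. If $z$ is bounded and continuous on an interval, satisfies $z''\ge z$ inside, and is nonpositive at the finite endpoints, then $z\le0$. This holds because $z$ is strictly convex wherever it is positive.

**Lemma 2.** *Let $\theta$ be stationary, and let $\Gamma$ be the gap to the right of a center $c$. Then*

$$v'(c)\le\int_\Gamma e^{c-t}\,(dh)^+(t), \tag{7}$$

*and $v'(c)=\int_\Gamma e^{c-t}dh(t)$ if $\Gamma$ is unbounded. If $v(x)>0$ for some $x\in\Gamma$, then $v'(c)>0$ and*

$$0<v(t)\le v'(c)\sinh\big(\min\{t,x^*\}-c\big)\qquad(c<t\le x). \tag{8}$$

*Proof.* If $\Gamma=(c,c')$, integrate $v-v''=dh$ against $\sinh(c'-t)/\sinh(c'-c)$. This function lies between $0$ and $e^{c-t}$. Since $v(c)=v(c')=0$, the left side gives $v'(c)$, and (7) follows. For an unbounded gap use $e^{c-t}$ itself.

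On $(c,x^*)$ we have $v''\le v$. The expression $v'\sinh(t-c)-v\cosh(t-c)$ therefore starts at zero and does not increase. So $v(t)/\sinh(t-c)$ is nonincreasing there, with initial value $v'(c)$. This proves (8) when $x\le x^*$.

After $x^*$ we have $v''\ge v$, and the maximum principle gives $v(t_2)\le v(t_1)^+$ for $x^*\le t_1\le t_2$. If $x>x^*$, it follows that $0<v\le v(x^*)$ on $[x^*,x]$. The first case, applied at $x^*$, completes the proof. □

**Lemma 3.** *Let $\theta$ be stable. Every center $c$ with $v'(c)>0$ is simple, lies in $(\alpha,\beta)$, and satisfies*

$$-\frac{f(c)}k\le W(c-)<0<W(c+)\le\frac{f(c)}k,\qquad v'(c)\le\frac{3D(c)}{k\,g(c)}. \tag{9}$$

*Moreover, at least one center lies in $I$.*

*Proof.* The center is simple by stability. If $W(c+)\le0$, then $dh\le0$ on the right gap, contradicting (7). Thus $W(c+)>0$, and by reflection $W(c-)<0$. Lemma 1(ii) now gives $c\in(\alpha,\beta)$. By (6), the jump of $W$ at $c$ is at most $f(c)/k$. This proves the bounds on $W$.

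Write $2kg(c)=1+S_-+S_+$, where $S_-$ and $S_+$ are the sums of $e^{-|c_j-c|}$ over the centers to the left and right of $c$. If $2kg(c)\le3$, the last bound in (9) follows from $v'\le D$. Otherwise we may assume by reflection that $S_+\ge2kg(c)/3$. Then the right gap is bounded, and $g(t)\ge g(c)e^{t-c}/3$ on it. By (7),

$$v'(c)\le\frac{9f(c)}{k\,g(c)^2}\int_0^\infty e^{-3t}dt=\frac{3h(c)}{k\,g(c)}.$$

Since $h(c)=D(c)-v'(c)<D(c)$, this proves (9).

Suppose that no center lies in $I$. Then $J=\mathbb R$, and we may assume $c_1<\alpha$, so that $v(\alpha)<0$. If all centers are to the left of $\alpha$, then $W=g(f'+f)\ge0$ after $c_k$. So $h$ is nondecreasing on $\mathbb R$ and $v\ge0$, a contradiction. Otherwise the gap containing $\alpha$ ends at a center $c>\beta$. The mirror image of Lemma 2 gives $v'(c)>0$, which contradicts the first part. □

**Proposition 1.** *At every stable stationary point,*

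$$D'\le\frac{CD}{kg}\ \text{ on }[c_1,\infty),\qquad D'\ge-\frac{CD}{kg}\ \text{ on }(-\infty,c_k]. \tag{10}$$

*Proof.* It suffices to consider a point $x>c_1$ with $v(x)>0$. Translate the left end of its gap to $0$, and put $M=D(0)/k$. By (8), $v\ge0$ on $[0,x]$, so $M\le D(x)/k$. We show that $v(x)\le CM/g(x)$.

On the gap, $g(t)=Ae^{-t}+Be^t$ with $A>0$ and $B\ge0$. Put $x_0=\max\{0,\frac12\ln(A/B)\}$, with $x_0=\infty$ if $B=0$. For $0\le t\le\min\{x,x_0+2\}$ we have $e^tg(t)\le(1+e^4)g(0)$. Hence (8) and (9) give

$$v(t)\le\frac{3Me^t}{g(0)}\le\frac{CM}{g(t)}. \tag{11}$$

This settles the case $x\le x_0+2$.

Let $x>x_0+2$. Then the gap is bounded. With $g_0=g(x_0)$, its points $t\ge x_0$ satisfy

$$\tfrac12g_0e^{t-x_0}\le g(t)\le g_0e^{t-x_0}.$$

Let $w$ be the positive part of the right limit of $W$ at $x_0+2$. If $w>0$, monotonicity of $W$ gives $v-v''\ge e^{-4}w/g_0^2$ on $(x_0,x_0+2)$. As $v\ge0$ at both ends, the maximum principle yields

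$$v(x_0+1)\ge\Big(1-\frac1{\cosh1}\Big)\frac{e^{-4}w}{g_0^2}.$$

Together with (11), this shows that $w\le CMg_0$. On the part of the gap after $x_0+2$ we therefore have

$$v-v''\le\frac w{g^2}\le\frac{CM}{g_0}e^{-2(t-x_0)}.$$

Compare $v$ there with

$$z(t)=\frac{C'M}{g_0}\big(2e^{-(t-x_0)}-e^{-2(t-x_0)}\big),\qquad z-z''=\frac{3C'M}{g_0}e^{-2(t-x_0)}.$$

For a large absolute $C'$ we have $z-z''\ge v-v''$. Also $z\ge v$ at $x_0+2$ by (11), and at the end of the gap, where $v=0$. Thus $v(x)\le z(x)\le2C'M/g(x)$. □

### 3.2 Near-optimality

**Proposition 2.** *Let $\epsilon=1$ and $\beta-\alpha\ge1$. Let $\theta$ be stable, and suppose that $\eta=\Lambda/k$ is below a sufficiently small absolute constant. Then*

$$D\le1+C\eta\ \text{ on }\mathbb R,\qquad |D-1|+|v|\le C\eta\ \text{ on }[c_1,c_k].$$

*Moreover, $h\le C$ on $I$, and $v'(c_j)\le C\eta$ for all $j$.*

*Proof.* On $I$ we have $|(\ln f)'|\le1$ and $|(\ln h)'|\le2$. Integrating over a subinterval of length $1/2$ next to a given point shows that

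$$\frac1{kf}\le C\eta,\qquad h\le CD\qquad\text{on }I. \tag{12}$$

Thus $D/(kg)\le CD^2/(kf)$ on $I$. The interval $Z=I\cap[c_1,c_k]$ is nonempty by Lemma 3. Dividing (10) by $D^2$ and integrating gives

$$\frac1{D(x)}\ge\frac1{D(z)}-C\eta\qquad(x\in I,\ z\in Z).$$

By (5), some center has $D\le1$. If it lies outside $I$, the nearest endpoint of $I$ belongs to $Z$ and also has $D\le1$, by Lemma 1(ii). Hence $D\le1+C\eta$ on $I$, and $h\le C$ there.

Now (10) gives $|v|\le C/(kf)$ on $Z$, as well as $v(\alpha)\ge-C\eta$ and $v(\beta)\le C\eta$. Lemma 1(ii) extends the upper bound on $D$ to $\mathbb R$. It also shows that both the supremum and the integral of $|v|$ over $[c_1,c_k]$ are at most $C\eta$. Since $D$ has average one over the centers, $|D-1|\le C\eta$ there. The bound on $v'(c_j)$ follows from (9) and (12). □

**Lemma 4.** *Let $\theta$ be stationary. Suppose that $v'(c_j)\le\kappa$ for all $j$, and that $|D-1|\le\kappa$ and $|v|\le\kappa$ on $[c_1,c_k]$. Then $|h-1|\le C\kappa$ on all bounded gaps.*

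*Proof.* At the centers, $h=D-v'\ge1-2\kappa$. By Lemma 1(i), $p=h-1+2\kappa$ is nonnegative on bounded gaps.

Given a point in such a gap, let $U$ be the whole gap if its length is at most one. Otherwise let $U$ be a unit subinterval containing the point. Integrating $h=D-v'$ shows that the mean of $p$ over $U$ is at most $5\kappa$. The maximum of a nonnegative concave function is at most twice its mean. Since $p$ is concave in $\tau$, and $d\tau/dx$ varies by a factor of at most $e^2$ on $U$, we get $p\le10e^2\kappa$. □

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. Let $f$ be admissible on an interval of length at least $\epsilon$, and let $k\ge C_1\Lambda$. Then every stable stationary point $\theta$ satisfies*

$$\Psi(\theta)-\Psi^\star\le C_1\epsilon\Big(\frac\Lambda k\Big)^2,\qquad \max_j\Big|k\int w_jf-1\Big|\le C_1\frac\Lambda k. \tag{13}$$

*In particular, this holds for every local minimizer and every stationary point with distinct centers.*

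*Proof.* The second bound follows from (5) and Proposition 2. For the first we construct a function $\tilde h\ge0$, vanishing outside $J$, such that

$$L*\tilde h\le1\text{ on }\mathbb R,\qquad L*\tilde h=1\text{ on }[c_1,c_k],\qquad|\tilde h/h-1|\le C\eta\text{ a.e. on }J. \tag{14}$$

*Why (14) suffices.* Put $q=\tilde h/h$. Then $\int fq=\int(L*\tilde h)\,d\nu_\theta=1$. For any probability measure $\nu$, the inequality $\ln s\le s-1$ gives

$$\Psi(\theta)-\Psi(\nu)=\int f\ln\frac{q\,(L*\nu)}g-\int f\ln q\le\int(L*\tilde h)\,d\nu-1-\int f\ln q.$$

The right side is at most $-\int f\ln q=\int f(q-1-\ln q)\le C\eta^2$.

*Reduction to the two outer gaps.* Set $\tilde h=1$ on $[c_1,c_k]$. There the last condition in (14) follows from Lemma 4. On $(-\infty,c_1)$ we shall choose $\tilde h$ unimodal, with

$$\int_{-\infty}^{c_1}e^{t-c_1}\tilde h(t)\,dt=1,\qquad\tilde h(c_1-)\ge1. \tag{15}$$

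Consider the contribution $\int_{-\infty}^{c_1}L(x-t)(\tilde h(t)-1)\,dt$ to $(L*\tilde h)(x)-1$. For $x\ge c_1$ it vanishes by (15). For $x<c_1$ it is nonpositive. Indeed, $e^t(\tilde h-1)$ has integral zero and can change sign only from negative to positive, while $e^{-t}L(x-t)$ is nonincreasing in $t$. Together with the mirror construction after $c_k$, this gives the first two conditions in (14).

*Construction on the left gap.* Put $h_1=h(c_1)$ and $u=v'(c_1)$. Stationarity gives

$$\int_{-\infty}^{c_1}e^{t-c_1}h(t)\,dt=D(c_1)=h_1+u.$$

If $u\le0$, take $\tilde h=h/D(c_1)$. All requirements hold by Proposition 2.

If $u>0$, then $c_1\in(\alpha,\beta)$ and $|h_1-1|\le C\eta$. Put

$$E=\int_{-\infty}^{c_1}e^{t-c_1}(h-h_1)^+dt\ge u,\qquad\tilde h=\frac1{h_1}\Big(h-\frac uE(h-h_1)^+\Big).$$

This is a nondecreasing function of $h$, so it is unimodal, and it satisfies (15). On this gap $g$ is proportional to $e^x$, so the largest value of $h$ is $h_*=h(\alpha)$. It remains to show that

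$$\frac uE\cdot\frac{h_*-h_1}{h_*}\le C\eta. \tag{16}$$

If $c_1-\alpha\le1$, then (9) and (12) give

$$h_*-h_1\le\frac{f(c_1)}k\int_\alpha^{c_1}\frac{dx}{g^2}\le\frac{Ch_1^2}{kf(c_1)}\le C\eta,$$

which proves (16). If $c_1-\alpha>1$, use the concavity of $h$ in $\tau$, here an affine function of $e^{-2x}$. It gives $h-h_1\ge(e^{-1}-e^{-2})(h_*-h_1)$ on $[\alpha,\alpha+\frac12]$. Hence $E\ge e^{\alpha-c_1}(h_*-h_1)/C$, and by (9),

$$\frac uE(h_*-h_1)\le\frac{Ce^{c_1-\alpha}}{kg(c_1)}=\frac C{kg(\alpha)}=\frac{Ch_*}{kf(\alpha)}\le C\eta h_*.\qquad□$$

### 3.3 Exact recovery

When $\mu$ consists of $k$ equal atoms, an integrality argument can remove the error altogether.

**Theorem 2.** *There is an absolute constant $C_2$ with the following property. Let $k\ge1$ and $f(x)=\frac1k\sum_{i=1}^kL_\epsilon(x-y_i)$, where $y_1\le\dots\le y_k$ and*

$$y_{i+1}-y_i\le\frac{\epsilon^2}{C_2}\min_{[y_1,y_k]}f\qquad(1\le i<k). \tag{17}$$

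*Then $(y_1,\dots,y_k)$ is the only stable stationary point, up to permutation.*

Repeated locations are allowed. For every $k$, condition (17) holds whenever $y_k-y_1$ is below a small absolute multiple of $\epsilon$. It also holds for equally spaced locations on an interval of length $R\ge\epsilon$ once $k\ge C(R/\epsilon)^2$.

*Proof.* The true point has $h=1$ and is stable. Let $\theta$ be any stable point. Put $I=[y_1,y_k]$, $R=|I|$ and $\rho=\min_If$, and let $\delta=\rho/C_2$. Then $R\le k\delta$, $R\rho\le1$ and $\rho\le\frac12$.

First we show that $h\le C$ on $I$. If $R\ge1$, then $\Lambda\le R/\rho\le k/C_2$, and Proposition 2 applies. If $R<1$, enlarge $I$ to a unit interval, for which $\Lambda\le2e$. Proposition 2 then applies unless $k$ is bounded by an absolute constant. In that case Lemma 3 provides a center in the original $I$, so $h\le ek$ there.

Let $c$ be a center with $v'(c)>0$. By (6), each $y_i$ in its right gap within distance one of $c$ lowers $W$ by $g(y_i)/k\ge f(c)/(Ck)$. Also $W\le0$ after $y_k$. By (9), there is thus an absolute integer $N$ such that, on this gap,

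$$h'\le0\quad\text{after }\min\{c+N\delta,\ y_k\}. \tag{18}$$

Here we take $C_2$ so large that $N\delta\le1$. The mirror statement holds on the left gap.

Put $\omega=\sup|h-1|$ and $n(x)=\#\{j:c_j\le x\}-\#\{i:y_i\le x\}$. Integrating the equations for $f''$ and $g''$ gives

$$gh'=f'-hg'=\frac{n(x)}k+\int_{-\infty}^x(h-1)g-(h-1)g'.$$

Therefore $|gh'-n/k|\le2\omega$.

The center $c$ is simple and $n$ takes integer values, so $n(c+)\le0$ or $n(c-)\ge0$. By reflection assume the former. Then $n\le0$ on the whole right gap, and $h'\le C\omega/\rho$ on its part in $I$. By (7) and (18), all centers satisfy

$$v'(c_j)\le\kappa:=C\delta\omega/\rho.$$

By (8) and (18), $|v|\le\kappa\sinh(N\delta)\le C\delta\kappa$ on $[c_1,c_k]$. Lemma 1(ii) and (5) then give $|D-1|\le C(R+2)\delta\kappa\le C\kappa$ there. Lemma 4 yields $|h-1|\le C\kappa$ on bounded gaps.

After $c_k$ the function $h$ is nondecreasing, and $v'(c_k)=\int_{c_k}^\infty e^{c_k-t}h'(t)\,dt$ lies in $[0,\kappa]$. In particular $|h(c_k)-1|\le C\kappa$. If $v'(c_k)=0$, then $h$ is constant on this gap. Otherwise (18) shows that its total increase there is at most $e\kappa$. The left gap is symmetric.

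We conclude that $\omega\le C\kappa\le C\omega/C_2$. For large $C_2$ this forces $\omega=0$. Thus $g=f$, and $\nu_\theta=g-g''=\mu$. □

## 4 Convergence of the iterative process

We call $f$ *piecewise analytic* if $I$ can be divided into finitely many closed intervals, on each of which $f$ agrees with a function analytic in a neighborhood of that interval. Finite Laplace mixtures have this property.

**Theorem 3.** *Let $f$ be admissible and piecewise analytic. For every $\theta^{(0)}\in J^k$ with distinct components, the process (3) converges to a stable stationary point. Under the assumptions of Theorem 1 the limit satisfies (13). Under those of Theorem 2 it is a permutation of $(y_1,\dots,y_k)$.*

*Proof.* *The centers stay distinct.* One step applies the same map $T_\theta$ to all centers, where $y=T_\theta(c)\in J$ solves

$$\Xi(y,c):=\int\operatorname{sign}(y-x)L(x-c)h(x)\,dx=0.$$

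The partial derivatives

$$\Xi_y=2L(y-c)h(y),\qquad\Xi_c=\int\operatorname{sign}(y-x)\operatorname{sign}(x-c)L(x-c)h(x)\,dx$$

are continuous in $(y,c,\theta)$ for $y\in J$. At a solution with $y\ge c$ we have $\Xi_c=-2\int_{-\infty}^cL(x-c)h(x)\,dx$, and the case $y\le c$ is symmetric. So $T_\theta'>0$ on $J$. At a fixed point $c$ of $T_\theta$,

$$T_\theta'(c)=D(c)/h(c). \tag{19}$$

*The centers stay in a compact subinterval of $J$.* If $J$ is bounded, $w_jf$ lies between two positive constants on $J$, uniformly in $\theta\in J^k$. This keeps the medians away from the endpoints.

Let $J=\mathbb R$, and put $\beta'=\beta+\ln(10k)$. If $c_k\le\beta'$, then $w_kf$ is proportional to $e^{-x}$ after $\beta'$, so $T_\theta(c_k)\le\beta'+\ln2$. Now let $c_k>\beta'$. The function

$$2ke^xg(x)=\sum_j\min\{e^{c_j},e^{2x-c_j}\}$$

is nondecreasing and is constant after $c_k$. For $x\le c_k-1$ it is at most $1-\frac1{2k}$ times its final value. Since $e^xf$ is constant after $\beta$,

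$$2v(c_k)\le h(c_k)\Big(e^{\beta-c_k}-\frac{e^{-1}-e^{\beta-c_k}}{2k}\Big)<0.$$

Thus $T_\theta(c_k)<c_k$. The largest center therefore stays bounded above, and likewise the smallest stays bounded below.

*The sequence converges.* We follow the standard argument of [1]. Put $Q_j(y)=\int|y-x|w_jf\,dx$, with the weights taken at $\theta^{(t)}$. Jensen's inequality gives, as in [11],

$$\Psi(\theta^{(t+1)})-\Psi(\theta^{(t)})\le\sum_j\big(Q_j(c_j^{(t+1)})-Q_j(c_j^{(t)})\big).$$

On our compact interval, $Q_j''=2w_jf$ lies between positive constants. Moreover $Q_j'(c_j^{(t+1)})=0$ and $Q_j'(c_j^{(t)})=\partial_j\Psi(\theta^{(t)})$. So, with $s_t=\|\theta^{(t+1)}-\theta^{(t)}\|$, there is $a>0$ independent of $t$ such that

$$\Psi(\theta^{(t)})-\Psi(\theta^{(t+1)})\ge as_t^2,\qquad s_t\ge a\|\nabla\Psi(\theta^{(t)})\|. \tag{20}$$

Hence any accumulation point $\hat\theta$ is stationary, and $e_t=\Psi(\theta^{(t)})-\Psi(\hat\theta)$ decreases to zero.

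Fix the order of the centers relative to each other and to the breakpoints of $f$. On the resulting polyhedron, $\Psi$ is a finite sum of integrals of analytic functions between centers and breakpoints, together with explicit tail terms. Thus $\Psi$ is $C^1$ and subanalytic near $\hat\theta$. For such functions the Łojasiewicz inequality [4, Theorem 3.1] gives $\lambda\in(0,1)$ and $b>0$ with

$$\|\nabla\Psi\|\ge b\,|\Psi-\Psi(\hat\theta)|^\lambda\quad\text{near }\hat\theta.$$

While $\theta^{(t)}$ is in this neighborhood, (20) implies

$$(1-\lambda)a^2b\,s_t\le e_t^{1-\lambda}-e_{t+1}^{1-\lambda}.$$

Sum this from a late iterate close to $\hat\theta$. The sequence never leaves the neighborhood and has finite length, so it converges to $\hat\theta$.

*The limit is stable.* Suppose that $\hat c_j=\hat c_{j+1}=c$ and $v'(c)>0$. By (19), $T'_{\hat\theta}(c)>1$. By continuity, the positive differences $c_{j+1}^{(t)}-c_j^{(t)}$ increase for all large $t$. They cannot then tend to zero, a contradiction. □

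### 4.1 Finite data sets

**Corollary 1.** *Let $f$ be piecewise analytic, and let $f$ and $k$ satisfy the assumptions of Theorem 1. Draw $a_1,a_2,\dots$ independently from $f$. Let $\theta_m^{(t)}$ be the iterates of the method of [11] on the first $m$ points, and suppose that $\theta_m^{(0)}$ converges almost surely to a given point of $J^k$ with distinct components. For every $\gamma>0$ there is $t_0$, independent of $m$, such that almost surely, for all large $m$ and all $t\ge t_0$,*

$$\frac{\Phi_\epsilon(\theta_m^{(t)})-\min\Phi_\epsilon}m\le C_1\epsilon\Big(\frac\Lambda k\Big)^2+\gamma.$$

*Under the assumptions of Theorem 2 instead, the ordered vector $\theta_m^{(t)}$ is within $\gamma$ of $(y_1,\dots,y_k)$.*

The start recommended in [11] consists of the medians of $k$ consecutive blocks of nearly equal size. It converges to $k$ distinct quantiles of $f$, so it is covered.

*Proof.* Almost surely $\int|F_m-F|\to0$. The weights (1) are bounded, continuous in $x$, and uniformly Lipschitz in $\theta$. Hence the weighted empirical distribution functions converge along any convergent sequence of center vectors. Their limits have unique medians. By induction, $\theta_m^{(t)}\to\theta^{(t)}$ for each fixed $t$.

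Choose $t_0$ by Theorem 3 and apply (2). The bound persists for $t\ge t_0$ because the method never increases $\Phi_\epsilon$.

In the setting of Theorem 2, the same argument makes $\Psi-\Psi^\star=\int f\ln(f/g)$ arbitrarily small. If this quantity tends to zero, then $g\to f$ in $L^1$ by Pinsker's inequality. Taking Fourier transforms shows that $\nu_\theta\to\mu$ weakly, so the ordered centers converge. □

There is also a bound for a given data set, in terms of the distances between the computed centers.

**Proposition 3.** *Let $f$ be admissible on $I$, let $\mathcal A$ be any data set, and put $\Delta=\sup|F_m-F|$. Let $\theta\in(I\cap J)^k$ be a fixed point of the method of [11] whose centers are at mutual distances at least $\delta$, where $0<\delta\le\epsilon$. Then*

$$\Psi(\theta)-\Psi^\star\le C(f,I,\epsilon)\Big(\frac1k+\frac\Delta\delta\Big).$$

*Proof.* In this proof constants may depend on $f$ and $I$. Since all centers lie in $I$, we have $g\ge1/C$ on $I$. The function $kw_j(x)\operatorname{sign}(x-c_j)$ has supremum norm and total variation at most $C$. Its integral against $f$ is $v(c_j)$. Its empirical mean is at most $C\Delta$ in absolute value, because $c_j$ is a weighted median and each jump of $F_m$ is at most $2\Delta$. Thus $|v(c_j)|\le C\Delta$.

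On each gap, subtract from $v$ the bounded solution $z$ of $z''=z$ that agrees with $v$ at the finite endpoints. Then $|z|\le C\Delta$ and $|z'|\le C\Delta/\delta$. The proof of Lemma 2 applies to $v-z$, since it uses only the differential equation and the zero boundary values.

If $v'(c_j)>C\Delta/\delta$, both one-sided derivatives of $v-z$ at $c_j$ are positive. As in Lemma 3, this gives $0<W(c_j+)\le f(c_j)/k$. Then $(dh)^+\le(C/k)\,dx$ on the right gap. By (7), in all cases,

$$v'(c_j)\le\kappa:=C(1/k+\Delta/\delta).$$

By (8), $v\le C\kappa$ on $[c_1,\beta]$ and $v\ge-C\kappa$ on $[\alpha,c_k]$. With (5) and Lemma 1(ii), this gives $D\le1+C\kappa$ on $\mathbb R$. Finally, Jensen's inequality gives $\Psi(\theta)-\Psi(\nu)\le\ln\int D\,d\nu\le C\kappa$ for every $\nu$. □

## 5 Sharpness and comparison with the LS approach

Both results of this section use the following observation. Suppose that all minimizers of the objective over a compact box $\mathcal B$ are interior points. They are then local minimizers and fixed points of the iteration. For small $\gamma>0$, the points of $\mathcal B$ with value below $\min_{\mathcal B}+\gamma$ form an open set close to these minimizers. By continuity one step maps this set into $\mathcal B$, and by descent into itself. So the iteration never leaves $\mathcal B$ from a nonempty open set of starts.

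**Theorem 4.** *There is an absolute constant $C_3$ with the following property. Let $f(x)=\frac12L_\epsilon(x+r)+\frac12L_\epsilon(x-r)$ and $I=[-r,r]$, where $r\ge C_3\epsilon$. For every even $k\ge4$ there is a local minimizer $\theta$ with*

$$\Psi(\theta)-\min_{\mathbb R^k}\Psi\ge\frac\epsilon{C_3}\min\Big\{1,\frac\Lambda k\Big\}^2.$$

*The same bound holds for all iterates from a nonempty open set of starts.*

Here $\Lambda$ is of order $e^{r/\epsilon}$. Theorems 1 and 4 thus identify $e^{r/\epsilon}$ as the order of the number of centers at which the bad local minima disappear.

*Proof.* On $I$ we have $f=\frac12e^{-r}\cosh x$, which gives the order of $\Lambda$. Take an integer $1\le s\le k/4$ and put $\sigma=s/k$. Let $\theta_0$ have $k/2+s$ centers at $-r$ and $k/2-s$ centers at $r$. Its functions $g_0$ and $h_0=f/g_0$ satisfy

$$h_0(x)=(1-2\sigma\tanh x)^{-1}\quad\text{on }I,$$

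and $h_0$ is constant on each side of $I$.

Let $\mathcal B=\{\theta: \|\theta-\theta_0\|_\infty\le1\}$. For $\theta\in\mathcal B$ write $g-g_0=p_-+p_+$, according to the two groups of centers. Then $\int p_\pm=0$. Let $N_\pm$ be the $L^2$-norm of $p_\pm$ on $[\pm r-2,\pm r+2]$, and put $N=N_-+N_+$.

On each side of $[-r-1,-r+1]$, the function $p_-$ is a multiple of $e^{-|x+r|}$, with coefficient at most $CN_-$ in absolute value. Also $|h_0(x)-h_0(-r)|\le C\sigma\min\{1,e^{2x}\}$. Therefore

$$\Big|\int h_0p_-\Big|=\Big|\int\big(h_0-h_0(-r)\big)p_-\Big|\le C\sigma e^{-r}N_-,$$

and similarly for $p_+$.

Since $e^{-1}\le g/g_0\le e$, we may use $-\ln(1+z)\ge-z+z^2/C$. On the interval defining $N_-$, the function $f/g_0^2$ is bounded below, and the norm of $p_+$ is at most $Ce^{-2r}N_+$. The same holds with the signs exchanged. Hence, for large $r$,

$$\Psi(\theta)-\Psi(\theta_0)\ge N^2/C-C\sigma e^{-r}N. \tag{21}$$

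Fix a smooth $\chi\ge0$ supported in $(-2,2)$, with $\chi(0)=0$ and $\chi(\pm1)=1$. Integrating $p_-$ against $(\chi-\chi'')(x+r)$ gives $\frac1k\sum\chi(c_j+r)$, summed over the left group. The right group is symmetric. So $N\ge1/(Ck)$ on the boundary of $\mathcal B$. By (21), all minimizers over $\mathcal B$ are interior provided that $s\le e^r/C'$, for an absolute $C'$. Choose $s=\lfloor\min\{k/4,e^r/C'\}\rfloor$.

Finally, fix a smooth $\zeta$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. Throughout $\mathcal B$,

$$\int(g-f)(\zeta-\zeta'')=\int\zeta\,d(\nu_\theta-\mu)=\sigma.$$

Since $k$ is even, $g=f$ is attainable. Pinsker's inequality therefore gives $\Psi(\theta)-\min\Psi=\int f\ln(f/g)\ge\sigma^2/C$ on $\mathcal B$. □

The LS method of [13] uses the kernel $K(x)=e^{-x^2/\epsilon}$ and replaces weighted medians by weighted means. Its iteration does not increase

$$\mathcal F(\theta)=\mathcal F(\nu_\theta),\qquad\mathcal F(\nu)=-\epsilon\int f\ln(K*\nu).$$

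**Theorem 5.** *Let $f$ be any density supported in $I=[\alpha,\beta]$ whose variance exceeds $\epsilon/2$. There is $\gamma>0$ such that, for all large $k$, the function $\mathcal F$ has a local minimizer with*

$$\mathcal F(\theta)\ge\min_{\mathbb R^k}\mathcal F+\gamma.$$

*The same bound holds for all LS iterates from a nonempty open set of starts.*

*Proof.* The first step is the classical discreteness of the optimal measure [8, 10]. The functional $\mathcal F$ is weakly continuous on probability measures on $I$, so it has a minimizer $\nu^\star$ among them. Strict concavity of the logarithm determines $K*\nu^\star$ on a set of positive measure. By analyticity and Fourier inversion, $\nu^\star$ is unique. Put

$$d_\nu=K*\frac f{K*\nu}.$$

Optimality gives $d_{\nu^\star}\le1$ on $I$, with equality on the support of $\nu^\star$. Outside $I$ this analytic function decreases to zero with the distance from $I$. Hence the support is finite. It is not a single point $c$, because then

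$$d_{\nu^\star}''(c)=\int\Big(\frac{4(x-c)^2}{\epsilon^2}-\frac2\epsilon\Big)f(x)\,dx>0,$$

which is impossible at a maximum.

Between two consecutive atoms we can thus choose $a<b$ with $d_{\nu^\star}'(a)<0<d_{\nu^\star}'(b)$. By compactness and uniqueness, there is $\eta>0$ such that these two inequalities hold for every $\nu$ on $I$ with $\mathcal F(\nu)<\mathcal F(\nu^\star)+\eta$.

Change the mass of $\nu^\star$ on $[\alpha,a]$ slightly, to a different value $p\in(0,1)$, keeping the same atoms and keeping $\mathcal F<\mathcal F(\nu^\star)+\eta$. Rounding the weights shows that, for large $k$, the minimum over

$$\mathcal B_k=[\alpha,a]^{\lfloor kp\rfloor}\times[b,\beta]^{k-\lfloor kp\rfloor}$$

is also below this level. We have $\partial_j\mathcal F=-\frac\epsilon kd'_{\nu_\theta}(c_j)$, and always $d_\nu'(\alpha)>0>d_\nu'(\beta)$. At a minimizer over $\mathcal B_k$, a center at any of the four endpoints could therefore be moved inward with a gain. So all these minimizers are interior.

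Every weak limit of measures $\nu_\theta$ with $\theta\in\mathcal B_k$ and $k\to\infty$ gives mass $p$ to $[\alpha,a]$, and so differs from $\nu^\star$. Hence $\liminf_k\min_{\mathcal B_k}\mathcal F>\mathcal F(\nu^\star)$. On the other hand, rounding the weights of $\nu^\star$ gives $\limsup_k\min_{\mathbb R^k}\mathcal F\le\mathcal F(\nu^\star)$. □

## 6 Conclusions

Take any positive analytic density on a compact interval, and fix a sufficiently small $\epsilon$. In the large-sample limit, the two methods compared in [11] differ as follows.

(i) The LAD method converges, from every start with distinct centers inside the interval, to within $O(k^{-2})$ of the minimum of its objective.

(ii) For every large $k$, the LS method has an open set of starts from which its error stays above a positive constant independent of $k$.

This gives a rigorous form, for many centers, of the advantage of LAD suggested by the experiments in [11]. The results concern the smoothed objectives with $\epsilon$ fixed. They do not assert optimality for the unsmoothed $k$-median objective. We have also not obtained explicit bounds on the number of iterations or on the sample size in Corollary 1.
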